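\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Tight Ratio for Online Service Caching and Divisible Routing in Edge Networks with Batching and Service Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the best possible latency saving a polynomial-time policy can secure when a network of edge servers must cache whole services before it sees the requests. Services have equal sizes. Servers have limited storage and load-dependent latency, and may process requests in batches. Requests are divisible and name one service at each server they can reach, possibly a different variant at each. In this model the answer is
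\[
\gamma=\E\min\Big\{1,\sum_{i=1}^{K_0}\frac{1}{1+K_i}\Big\}=0.4846\ldots,
\]
where the $K_i$ are independent Poisson variables of mean one. For any arrivals fixed in advance, our randomized online algorithm saves in expectation, net of installation costs, at least $\gamma$ times as much as the best static placement, minus an $O(\sqrt T)$ term over $T$ slots that does not depend on the number of services. Any larger constant ratio is NP-hard to achieve, even when all requests are known. The algorithm also applies to networks without batching or variants, while the hardness proof uses both features.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Interactive applications increasingly depend on computations that are too heavy for a handset and too urgent for a distant data center. An edge server can run them nearby, provided that it has installed the right service and has processing time to spare. An operator therefore makes a slow decision, which services to cache, and a fast one, where to send each request.

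Fan \textit{et al.} \cite{fan21} formulate this pair of decisions as an online problem for one server with queueing delay, installation costs, and arbitrary arrivals. They prove $O(\sqrt T)$ regret for a cache that may hold fractions of services. They also round the cache to whole services, but their rounding theorem controls only the installation cost. This leaves open what latency an implementable policy can guarantee, for one server and especially for a network.

Three difficulties stand in the way. First, latency is not linear in the cache. A random cache with the right marginals leaves a server idle in some slots and overloaded in others. Second, when several servers can take the same request, their caches overlap at random as well, and the resulting objective is not submodular \cite{poularakis}. Third, one cached service opens routes for many requests at once, so the available routes are strongly correlated.

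Earlier results avoid one or more of these difficulties. Paschos \textit{et al.} \cite{paschos}, Paria and Sinha \cite{paria}, and Fan, Hou, and Mai \cite{fan23} give regret bounds for caching when requests do not compete for processing. Poularakis \textit{et al.} \cite{poularakis} include processing limits for known demand, but their guarantees either exceed the capacities or degrade with congestion and cache size. Farhadi \textit{et al.} \cite{farhadi} study two timescales and obtain constant ratios under additional conditions. The closest abstract problem is two-stage submodular maximization \cite{balkanski}, in which the second stage is indivisible. For matroid constraints, Stan \textit{et al.} \cite{stan} achieve ratio $0.432$ offline. Nikolaou \textit{et al.} \cite{nikolaou} achieve $(1-1/e)^2\approx0.400$ online for threshold potentials, without switching costs, and point to the gap from the known hardness of $1-1/e$. Contention resolution for bipartite matchings gives ratios $0.468$ \cite{cygan}, $0.476$ \cite{bruggmann}, and $0.509$ \cite{nuti}, but is stated for independent routes that each carry one request.

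We address all three difficulties and identify the best polynomial-time ratio. Our model extends that of \cite{fan21} to many servers and allows two features of inference serving. A server may \emph{batch} requests for the same service. A request may need different services, or \emph{variants}, at different servers, in the spirit of \cite{idn}. We assume equal-sized services, divisible requests, and at most one usable service for each request at each server. With $K_0,K_1,\ldots$ independent Poisson variables of mean one, let
\begin{equation}
\gamma:=\E\min\Big\{1,\sum_{i=1}^{K_0}\frac{1}{1+K_i}\Big\}=0.4846\ldots
\label{eq:gamma}
\end{equation}
The formula describes the worst case. A request finds its service at $K_0$ servers, and the $i$th of them divides its time equally between that service and $K_i$ others.

Our online algorithm respects every capacity and achieves ratio $\gamma$ against the best static placement. It loses a further $O(\sqrt T)$, installation costs included, on any arrivals fixed in advance (Theorem~\ref{thm:main}). We know of no earlier constant ratio for networks with arbitrary capacities and time-varying demand, even offline and without batching or variants. Conversely, ratio $\gamma+\varepsilon$ is NP-hard to achieve for every $\varepsilon>0$ (Theorem~\ref{thm:hard}). The hard instances use both batching and variants, and we do not claim that $\gamma$ is optimal without them. For a single server the optimal ratio is $1-1/e$ (Corollary~\ref{cor:single}).

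The algorithm rounds the iterates of an online gradient method, a pattern taken from \cite{fan21,sisalem,nikolaou}, and it uses the sampler of Naor \textit{et al.} \cite{naor}. The new part is a comparison with compound Poisson sums that works in both directions. Rounded caches can be made to serve requests at least as well as the sum in \eqref{eq:gamma}. On instances built from Label Cover, caches that encode no good labeling serve them essentially no better.

Section~\ref{sec:model} describes the model. Section~\ref{sec:online} develops the fractional algorithm, and Section~\ref{sec:random} rounds it. Section~\ref{sec:hard} proves the matching hardness, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}
\label{sec:model}

\subsection{System Overview}

The system has $M$ edge servers, $N$ services, and a remote data center that can process everything. It runs for $T$ slots. Before each slot the servers choose their caches. The requests of the slot are then revealed and routed. The arrivals are arbitrary, but they do not depend on the algorithm's random choices.

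\subsection{Service Caching and Processing}

Each server holds at most $Z$ services. Let
\[
\mathcal X:=\Big\{X\in[0,1]^{N\times M}:\ \sum_n x_{n,j}\le Z\ \ \forall j\Big\}.
\]
A \emph{placement} is a binary point of $\mathcal X$.

Slot $t$ brings a set $\Lambda_t$ of at most $W$ requests. Each request $r$ can reach some of the servers. At a reachable server $j$ it needs one service $n(r,j)$, and processing it there avoids a forwarding latency $d_{r,j}\in[0,D]$. A network \emph{without variants} is one in which $n(r,j)$ does not depend on $j$. We write $\lambda_{n,j,t}$ for the number of $r\in\Lambda_t$ with $n(r,j)=n$.

In each slot, a server executes a queue of up to $H$ \emph{passes}. Work done in pass $k$ of server $j$ has computation latency $c_{j,k}\ge0$. A pass can process a batch of up to $B$ requests for one service, so $B=1$ means no batching. A pass may be time-shared among services, and a request may be split among passes, servers, and the data center. Let $s_{n,j,k}$ be the share of pass $k$ at server $j$ that goes to service $n$, and let $y_{r,j,k}$ be the fraction of request $r$ processed there.

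\subsection{Cost and Problem Formulation}

We measure the latency saved relative to forwarding every request. With $w_{r,j,k}:=d_{r,j}-c_{j,k}$, the saving in slot $t$ is
\begin{align}
F_t(X):=\max_{y,s\ge0}\ &\sum_{r,j,k}w_{r,j,k}\,y_{r,j,k} \label{eq:lp}\\
\text{s.t.}\ &\sum_{j,k}y_{r,j,k}\le1,\quad \sum_n s_{n,j,k}\le 1, \label{eq:unit}\\
&y_{r,j,k}\le s_{n(r,j),j,k}, \label{eq:rate}\\
&\sum_{r:\,n(r,j)=n}y_{r,j,k}\le B\,s_{n,j,k}, \label{eq:batch}\\
&s_{n,j,k}\le x_{n,j},\quad \sum_k y_{r,j,k}\le x_{n(r,j),j}. \label{eq:cache}
\end{align}
Each constraint holds for all values of its free indices. For a placement, \eqref{eq:cache} only forbids the use of uncached services. For other $X\in\mathcal X$, it defines a concave relaxation.

When $B=1$ and $X$ is a placement, the program is a bipartite matching problem, so no request needs to be split. If moreover $c_{j,k}=kC(k)-(k-1)C(k-1)$ for a nonnegative, increasing, convex $C$, then $\ell$ requests at one server incur total computation latency $\ell C(\ell)$. With $M=1$ this is the cost in \cite{fan21} when whole requests are routed.

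Installing a service at a server costs $\beta$. Write $\|A\|_+$ for the sum of the positive entries of $A$. An online algorithm $\xi$ that uses placements $R_1,\dots,R_T$, starting from $R_0=0$, has net saving
\[
Sav(\xi):=\E\sum_{t=1}^T\big(F_t(R_t)-\beta\|R_t-R_{t-1}\|_+\big).
\]
Its $\alpha$-regret is
\[
Reg_\alpha(\xi):=\alpha\max_{X^*}\sum_{t=1}^TF_t(X^*)-Sav(\xi),
\]
where $X^*$ ranges over placements. We seek the largest $\alpha$ for which a polynomial-time algorithm has sublinear $\alpha$-regret.

\section{Online Algorithm}
\label{sec:online}

This section constructs a slowly changing sequence of fractional caches. The tools are standard, and we include the short proofs.

\subsection{Optimal Routing}

Algorithm~\ref{alg:routing} solves the routing program and extracts a bounded supergradient from its multipliers.

\begin{algorithm}
\caption{\texttt{Route}$(X,\Lambda_t)$}
\label{alg:routing}
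\begin{algorithmic}[1]
\STATE Solve \eqref{eq:lp}--\eqref{eq:cache}. Let $\sigma_{n,j,k}$ and $\sigma'_{r,j}$ be optimal multipliers of the two families in \eqref{eq:cache}.
\STATE $\hat g_{n,j}\leftarrow\sum_k\sigma_{n,j,k}+\sum_{r:\,n(r,j)=n}\sigma'_{r,j}$
\STATE $g_{n,j}\leftarrow\min\{\hat g_{n,j},\,D\lambda_{n,j,t}\}$
\RETURN $(y,s)$ and $g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:grad}
For $X\in\mathcal X$, the vector $g$ is a nonnegative supergradient of $F_t$ at $X$, with $\|g\|_1\le MDW$ and $\|g\|_2^2\le MD^2W^2$.
\end{theorem}
\begin{IEEEproof}
For nonnegative multipliers, let $\mathcal L$ be the maximum, subject to \eqref{eq:unit}--\eqref{eq:batch} and $y,s\ge0$, of
\[
\sum_{r,j,k}(w_{r,j,k}-\sigma'_{r,j})y_{r,j,k}-\sum_{n,j,k}\sigma_{n,j,k}s_{n,j,k}.
\]
By duality, $F_t(X')\le\mathcal L+\langle\hat g,X'\rangle$ for all $X'\in\mathcal X$, with equality at $X$ for optimal multipliers.

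Suppose that $\hat g_{n,j}>D\lambda_{n,j,t}$. Set $\sigma_{n,j,k}=0$ for all $k$, and $\sigma'_{r,j}=D$ whenever $n(r,j)=n$. The variables belonging to $(n,j)$ now have nonpositive coefficients, so some maximizer sets them to zero. Hence $\mathcal L$ does not increase, while $\hat g_{n,j}$ falls to $D\lambda_{n,j,t}$. Equality at $X$ is therefore preserved, and $g$ is a supergradient. The norm bounds follow from $\sum_n\lambda_{n,j,t}\le W$.
\end{IEEEproof}

\subsection{Online Service Caching}

We apply projected gradient ascent \cite{zinkevich} with step size $\eta$. Let $g_t$ be the vector returned by \texttt{Route}$(X_t,\Lambda_t)$, and set
\begin{equation}
X_1=0,\qquad X_{t+1}=\mathrm{Proj}_{\mathcal X}(X_t+\eta g_t),
\label{eq:ogd}
\end{equation}
where the projection is Euclidean. The benchmark in the next theorem is allowed to change over time.

\begin{theorem}
\label{thm:frac}
Let $X^*_1,\dots,X^*_T$ be placements, and let $P=\sum_{t\ge2}\|X^*_t-X^*_{t-1}\|_1$. Then
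\begin{align*}
\sum_{t=1}^T\big(F_t(X^*_t)-F_t(X_t)\big)&\le\frac{MZ+P}{2\eta}+\frac{\eta TMD^2W^2}{2},\\
\sum_{t=2}^T\|X_t-X_{t-1}\|_1&\le2\eta TMDW.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Projection is nonexpansive, so Theorem~\ref{thm:grad} gives
\begin{multline*}
2\eta\big(F_t(X_t^*)-F_t(X_t)\big)\le\|X_t-X_t^*\|_2^2\\
-\|X_{t+1}-X_t^*\|_2^2+\eta^2MD^2W^2.
\end{multline*}
Replacing $X^*_t$ by $X^*_{t+1}$ changes $\|X_{t+1}-X_t^*\|_2^2$ by at most one per changed entry. Summing over $t$ and using $\|X_1^*\|_2^2\le MZ$ proves the first bound.

At each server, the projection subtracts a common nonnegative number from all entries and clips them to $[0,1]$. Thus $X_{t+1}\le X_t+\eta g_t$ entrywise, and the total increase is at most $\eta TMDW$. Since $X_1=0$, the total decrease is no larger.
\end{IEEEproof}

\section{Randomized Algorithm for Service Caching}
\label{sec:random}

We now turn the fractional caches into placements, and bound the loss in latency as well as the installation cost.

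\subsection{Randomized Algorithm}

We use the following result of Naor \textit{et al.} \cite[Theorem~1.2 and Section~3.4]{naor}. There is a random map $\mathcal A$, computable in polynomial time, that sends each $x\in[0,1]^N$ with $\sum_nx_n\le Z$ to a binary vector with at most $Z$ ones, and has these properties:
\begin{itemize}
\item[(S1)] $\E\,\mathcal A(x)=x$.
\item[(S2)] $\E\|\mathcal A(x)-\mathcal A(x')\|_1\le\rho\|x-x'\|_1$, where $\rho=O(\log(Z+1))$.
\item[(S3)] $\E f(\mathcal A(x))\ge\E f(I)$ for every submodular $f$, where $I$ has independent Bernoulli entries with means $x_n$.
\end{itemize}

Algorithm~\ref{alg:main} gives each server its own copy of this map. The gradient is computed at $X_t$ rather than at $R_t$, so the sequence $X_t$ does not depend on the random maps.

\begin{algorithm}
\caption{Networked Caching and Routing (NCR)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw independent maps $\mathcal A_1,\dots,\mathcal A_M$. Set $X_1\leftarrow0$.
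\FOR{$t=1,\dots,T$}
\STATE Form $R_t$ by applying $\mathcal A_j$ to column $j$ of $X_t$, for each $j$.
\STATE Cache $R_t$, observe $\Lambda_t$, and route by \texttt{Route}$(R_t,\Lambda_t)$.
\STATE Compute $X_{t+1}$ by \eqref{eq:ogd}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

Let $\Poi(\lambda)$ denote a Poisson variable of mean $\lambda$, and let
\[
\Theta:=\frac1{1+\Poi(1)},\qquad\text{so that}\quad\E\,\Theta=1-\frac1e.
\]
We begin with a single pass. Service $n$ is cached with probability $x_n$, and when cached it asks for a share $a_n$. The demands fit on average. The lemma says that, for any concave utilities, the server can do as well as granting each cached service a fraction $\Theta$ of its demand.

\begin{lemma}
\label{lem:share}
Let $R=\mathcal A(x)$, and let $a_n\in[0,1]$ satisfy $\sum_na_nx_n\le1$. Let $\phi_n$ be concave, nondecreasing, and Lipschitz on $[0,1]$, with $\phi_n(0)=0$. There are $\theta_n\in[0,R_n]$, determined by $R$, such that $\sum_na_n\theta_n\le1$ and
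\[
\E\sum_n\phi_n(\theta_n)\ge\sum_nx_n\,\E\phi_n(\Theta).
\]
\end{lemma}
\begin{IEEEproof}
If $a_n=0$, take $\theta_n=R_n$ and use (S1). We may therefore assume that all $a_n>0$. For a price $p>0$, let $z_n(p)$ be the measure of the set of $\theta\in[0,1]$ with $\phi_n'(\theta)>pa_n$. By concavity,
\begin{equation}
\phi_n(\theta)=a_n\int_0^\infty\min\{\theta,z_n(p)\}\,dp.
\label{eq:layers}
\end{equation}
Choose $\theta$ by the greedy rule for fractional knapsack: fill the unit capacity with the cached services in decreasing order of marginal density $\phi_n'/a_n$. For each $p$, either all portions of density above $p$ are taken, or they fill the capacity. Hence
\begin{equation}
\sum_n\phi_n(\theta_n)=\int_0^\infty\min\Big\{1,\sum_nR_na_nz_n(p)\Big\}\,dp.
\label{eq:greedy}
\end{equation}

Fix $p$ and write $z_n=z_n(p)$. The integrand is submodular in $R$. By (S3), making the $R_n$ independent does not increase its expectation.

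Next replace the variables $a_nR_n$, one at a time, by independent variables $\Pi_n\sim\Poi(a_nx_n)$. This does not increase the expectation either. Indeed, a concave function lies above the line through its values at $0$ and $1$ on $[0,1]$, lies below that line at the nonnegative integers, and the two variables have the same mean.

With $\Pi=\sum_n\Pi_n$, the expected integrand is thus at least
\begin{align*}
\E\min\Big\{1,\sum_n\Pi_nz_n\Big\}
&\ge\E\sum_n\Pi_n\min\{z_n,1/\Pi\}\\
&=\sum_na_nx_n\,\E\min\Big\{z_n,\frac1{1+\Pi}\Big\}\\
&\ge\sum_na_nx_n\,\E\min\{z_n,\Theta\}.
\end{align*}
The equality is the Poisson identity $\E[\Pi_nf(\Pi)]=a_nx_n\E f(\Pi+1)$. The last step holds because $\Pi$ is Poisson with mean at most one. Integrate over $p$ and apply \eqref{eq:layers}.
\end{IEEEproof}

The freedom to choose the utilities $\phi_n$ lets each server take into account what the other servers are likely to provide.

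\begin{theorem}
\label{thm:round}
Let $X\in\mathcal X$, and form $R$ by applying independent copies of $\mathcal A$ to its columns. Then $\E F_t(R)\ge\gamma F_t(X)$ for every set of requests $\Lambda_t$.
\end{theorem}
\begin{IEEEproof}
Let $(y,s)$ be optimal for $F_t(X)$. We may assume that $y_{r,j,k}=0$ whenever $w_{r,j,k}\le0$.

Suppose that each pass $(j,k)$ \emph{offers} to process an amount $o_{j,k}\ge0$ of request $r$. By accepting the best offers up to a total of one, the request saves
\[
f_r(o):=\int_0^\infty\min\Big\{1,\sum_{(j,k):\,w_{r,j,k}>\tau}o_{j,k}\Big\}\,d\tau.
\]
We first evaluate idealized offers. We then replace them by feasible ones, one server at a time.

\emph{Ideal offers.} Let $S_\mu$ be the sum of $\Poi(\mu)$ independent copies of $\Theta$. The derivative of $\E\min\{1,S_\mu\}$ in $\mu$ is
\[
\E\big[\min\{1,S_\mu+\Theta\}-\min\{1,S_\mu\}\big],
\]
which is nonincreasing. Hence $\E\min\{1,S_\mu\}\ge\gamma\mu$ for $\mu\in[0,1]$.

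Let the ideal offer of $(j,k)$ to $r$ be an independent copy of $S_\mu$ with $\mu=y_{r,j,k}$. For each $\tau$, the sum in $f_r$ is then distributed as $S_\mu$ with $\mu=\sum_{w_{r,j,k}>\tau}y_{r,j,k}\le1$. Integrating over $\tau$ gives
\begin{equation}
\sum_r\E f_r(\text{ideal offers})\ge\gamma F_t(X).
\label{eq:ideal}
\end{equation}

\emph{Replacing server $j$.} Suppose that each server before $j$ makes offers determined by its own cache, and that the remaining servers make ideal offers. The offers of the servers other than $j$ are then independent of both the cache and the ideal offers of $j$.

For a vector $o\ge0$ of offers from the passes of $j$, let $\bar f_r(o)$ be the expected increase in $f_r$ when $o$ is added to the offers of the other servers. This function is a mixture of concave nondecreasing functions of nonnegative linear forms, each vanishing at zero. It is therefore concave, nondecreasing, and subadditive, and it is also Lipschitz. By subadditivity, the ideal offers of $j$ contribute at most
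\begin{equation}
\sum_r\sum_ky_{r,j,k}\,\E\bar f_r(\Theta e_k),
\label{eq:target}
\end{equation}
where $e_k$ is the $k$th unit vector.

Put $a_{n,k}=s_{n,j,k}/x_{n,j}$ and $\alpha_{r,k}=y_{r,j,k}/x_{n(r,j),j}$, with $0/0=0$. Constraints \eqref{eq:unit} and \eqref{eq:cache} give
\[
a_{n,k}\le1,\qquad\sum_na_{n,k}x_{n,j}\le1,\qquad\sum_k\alpha_{r,k}\le1.
\]
For each pass $k$, apply Lemma~\ref{lem:share} with
\[
\phi_{n,k}(\theta):=\sum_{r:\,n(r,j)=n}\alpha_{r,k}\,\bar f_r(\theta e_k),
\]
and call the result $\theta_{n,k}$. The new offer of pass $k$ to request $r$ is $\alpha_{r,k}\theta_{n(r,j),k}$.

The vector of these offers is a convex combination of zero and the vectors $\theta_{n(r,j),k}e_k$, with weights $\alpha_{r,k}$. By concavity and Lemma~\ref{lem:share}, the new offers contribute at least
\[
\E\sum_{k}\sum_n\phi_{n,k}(\theta_{n,k})\ge\sum_{k}\sum_nx_{n,j}\,\E\phi_{n,k}(\Theta).
\]
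The right side equals \eqref{eq:target}. The replacement therefore does not decrease $\sum_r\E f_r$.

\emph{Feasibility.} After all replacements, let each server give share $a_{n,k}\theta_{n,k}$ of pass $k$ to service $n$. These shares sum to at most one and vanish on uncached services. For each $(n,j,k)$, the share and the offers are the original variables multiplied by $\theta_{n,k}/x_{n,j}$. They satisfy \eqref{eq:rate} and \eqref{eq:batch}, and still do so when offers are only partly accepted. The accepted offers thus form a feasible routing for $R$, and \eqref{eq:ideal} completes the proof.
\end{IEEEproof}

The offers appear only in the analysis. The algorithm solves the routing program for $R_t$, which can only do better.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, for any arrivals fixed in advance and any $X_t^*$ and $P$ as in Theorem~\ref{thm:frac},
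\begin{multline*}
Sav(\mathrm{NCR})\ge\gamma\sum_{t=1}^TF_t(X_t^*)-\frac{MZ+P}{2\eta}\\
-\frac{\eta TMDW(DW+4\beta\rho)}{2}.
\end{multline*}
In particular, with $\eta=\sqrt{Z/(TDW(DW+4\beta\rho))}$,
\[
Reg_\gamma(\mathrm{NCR})\le M\sqrt{ZDW(DW+4\beta\rho)\,T}.
\]
\end{theorem}
\begin{IEEEproof}
The sequence $X_t$ does not depend on the random maps. Theorem~\ref{thm:round} therefore gives $\E F_t(R_t)\ge\gamma F_t(X_t)$. We have $R_1=0$, and (S2) bounds the expected installation cost by $\beta\rho\sum_{t\ge2}\|X_t-X_{t-1}\|_1$. Now apply both parts of Theorem~\ref{thm:frac}. The last claim is the case $P=0$.
\end{IEEEproof}

Each slot requires two linear programs with $O(MHW)$ relevant variables, $M$ projections, and $M$ calls to the sampler. NCR thus runs in polynomial time. If all arrivals are known, we can instead maximize $\sum_tF_t(X)$ over $\mathcal X$ by one linear program and round once. By Theorem~\ref{thm:round}, this is a randomized $\gamma$-approximation for the best static placement.

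\section{Hardness Results}
\label{sec:hard}

This section shows that $\gamma$ cannot be improved. Poisson counts underlie the hardness of maximum coverage \cite{feige} and of concave coverage \cite{barman}. Here they must be forced twice, at the servers and at the requests, and against every way of sharing the passes.

\subsection{Setup}

For a finite measure $\nu$ on $(0,\infty)$, let $S[\nu]$ be the sum of the points of a Poisson process with intensity $\nu$. If $\nu_\tau$ is continuously differentiable in total variation and $\chi$ is bounded, then differentiating the Poisson series gives
\begin{equation}
\frac{d}{d\tau}\E\chi(S[\nu_\tau])=\int\E\big[\chi(S[\nu_\tau]+s)-\chi(S[\nu_\tau])\big]\,\dot\nu_\tau(ds).
\label{eq:deriv}
\end{equation}

Let $\mathcal C$ be the class of concave nondecreasing functions $\phi$ on $[0,\infty)$ with $0\le\phi(s)\le\min\{1,s\}$. These functions are subadditive. For $\phi\in\mathcal C$, define
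\[
\tilde\phi(k):=k\,\phi(1/k),\qquad\tilde\phi(0):=0.
\]
This is the perspective of $\phi$, and it also lies in $\mathcal C$. By Jensen's inequality, any $k$ shares with sum at most one satisfy
\begin{equation}
\phi(s_1)+\dots+\phi(s_k)\le\tilde\phi(k).
\label{eq:persp}
\end{equation}

\begin{lemma}
\label{lem:compare}
Let $Y_1,\dots,Y_Q$ be independent and nonnegative, with $p_b=\Pr(Y_b>0)$. Suppose that $\sum_b\E\phi(Y_b)\le\int\phi\,d\nu+\epsilon$ for every $\phi\in\mathcal C$, where $\epsilon\ge0$. Then every $\chi\in\mathcal C$ satisfies
\[
\E\chi\Big(\sum_bY_b\Big)\le\E\chi(S[\nu])+\epsilon+\min\Big\{1,\sum_bp_b^2\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\nu'$ be the sum of the laws of the $Y_b$, restricted to $(0,\infty)$. A Bernoulli variable of mean $p_b$ can be coupled with $\Poi(p_b)$ so that they differ with probability at most $p_b^2$ \cite{lecam}. Hence $\sum_bY_b$ and $S[\nu']$ are within total variation distance $\min\{1,\sum_bp_b^2\}$.

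Apply \eqref{eq:deriv} to $\nu_\tau=(1-\tau)\nu+\tau\nu'$. The integrand, as a function of $s$, lies in $\mathcal C$, so the derivative is at most $\epsilon$. Integrate over $\tau\in[0,1]$.
\end{IEEEproof}

For $\lambda\ge0$, let $\nu_\lambda$ put mass $\lambda^ke^{-\lambda}/(k-1)!$ at $1/k$ for each integer $k\ge1$. Its total mass is $\lambda$, and
\begin{equation}
\int\phi\,d\nu_\lambda=\E\tilde\phi(\Poi(\lambda)).
\label{eq:nu}
\end{equation}
Define $\Gamma(\lambda):=\E\min\{1,S[\nu_\lambda]\}$. Since $\nu_1$ is the law of $\Theta$, we have $\Gamma(1)=\gamma$. In the reduction, $\lambda$ is the average number of useful cached services per server. The next lemma shows that it does not pay to favor some slots at the expense of others.

\begin{lemma}
\label{lem:tangent}
We have $\Gamma'(1)>0$ and $\Gamma(\lambda)\le\gamma+\Gamma'(1)(\lambda-1)$ for all $\lambda\ge0$.
\end{lemma}
\begin{IEEEproof}
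Let $\Delta_\lambda=(1-S[\nu_\lambda])_+$. For $\chi=\min\{1,\cdot\}$, the integrand in \eqref{eq:deriv} is $\psi(s)=\E\min\{s,\Delta_\lambda\}$, and $\tilde\psi(k)=\E\min\{1,k\Delta_\lambda\}$. With $K\sim\Poi(\lambda)$, equations \eqref{eq:deriv} and \eqref{eq:nu} give
\[
\Gamma'(\lambda)=\E[\tilde\psi(K+1)-\tilde\psi(K)]=\E\,h_\lambda(\Delta_\lambda),
\]
where $h_\lambda(z):=\E\min\{z,(1-Kz)_+\}$.

The function $h_\lambda(z)$ is nonincreasing in $\lambda$. In $z$ it is linear between consecutive points $1/k$, with $h_\lambda(0)=0$ and $h_\lambda(1/k)=\Pr(K<k)/k$. The probabilities of $\Poi(1)$ are nonincreasing, so $h_1$ is nondecreasing on $[0,1]$. It equals $1/e$ on $[1/2,1]$. Counting the outcomes with no point, or with one point of size at most $1/2$, we get
\[
\Gamma'(1)\ge e^{-2}(2-e^{-1})>0.22.
\]
We now consider four ranges.

\emph{Range $\lambda\le1$.} Here $\nu_\lambda\le\nu_1$, so $\Delta_\lambda$ stochastically dominates $\Delta_1$. Thus $\Gamma'(\lambda)\ge\E h_1(\Delta_\lambda)\ge\Gamma'(1)$.

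\emph{Range $1\le\lambda\le1.9$.} Here $\nu_\lambda\ge\nu_1$ except at the point $1$, where the deficit is $e^{-1}-\lambda e^{-\lambda}$. We can therefore couple the variables so that $\Delta_\lambda\le\Delta_1$ except with at most that probability. Also, $\Delta_\lambda=1$ with probability $e^{-\lambda}$, and $h_1(1)-h_\lambda(1)=e^{-1}-e^{-\lambda}$. Since $h_\lambda\le h_1\le1/e$,
\begin{align*}
\Gamma'(\lambda)-\Gamma'(1)&\le e^{-1}(e^{-1}-\lambda e^{-\lambda})-e^{-\lambda}(e^{-1}-e^{-\lambda})\\
&=e^{-1-\lambda}\big(e^{\lambda-1}+e^{1-\lambda}-1-\lambda\big).
\end{align*}
The last factor is convex, vanishes at $1$, and is below $-0.03$ at $1.9$. Hence $\Gamma'(\lambda)\le\Gamma'(1)$.

\emph{Range $1.9\le\lambda\le3.5$.} The values $h_{1.9}(1/k)$ for $k=1,2,3,4$ are below $0.150$, $0.217$, $0.235$, and $0.219$. For $k\ge5$ they are at most $0.2$. Moreover, $\Delta_\lambda>0$ requires that there be no point at $1$, which has probability $\exp(-\lambda e^{-\lambda})<0.91$. So $\Gamma'(\lambda)\le0.235\cdot0.91<\Gamma'(1)$.

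Integrating these derivative bounds proves the lemma on $[0,3.5]$.

\emph{Range $\lambda\ge3.5$.} The inequality $(1-\sum_is_i)_+\le\prod_i(1-s_i)$ for $s_i\in[0,1]$ gives $\gamma\ge1-e^{-\E\Theta}>0.46$. The claimed bound then exceeds $0.46+0.22\cdot2.5>1\ge\Gamma(\lambda)$.
\end{IEEEproof}

We reduce from Label Cover. An instance is a simple biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, together with a map $\pi_{uv}:\mathbb Z_L\to[Q]$ for each edge. A labeling assigns $\ell_u\in\mathbb Z_L$ to each $u\in\mathcal U$ and $b_v\in[Q]$ to each $v\in\mathcal V$. It satisfies edge $uv$ if $\pi_{uv}(\ell_u)=b_v$. For every $\delta>0$ there are constants $L,Q$ for which the following two cases are NP-hard to distinguish \cite{almss,raz,feige}:
\begin{itemize}
\item YES: some labeling satisfies all edges.
\item NO: every labeling satisfies at most a fraction $\delta$ of the edges.
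\end{itemize}

\subsection{Hardness Analysis}

In the instances below, $H=1$, $c_{j,1}=0$, and $d_{r,j}=1$. Every slot has exactly $W$ requests, and $B=W$. The \emph{value} of a placement $X$ is $\sum_tF_t(X)/(TW)$, the fraction of the demand that it serves.

\begin{theorem}
\label{thm:hard}
For every $\varepsilon>0$ there are constants $M$ and $W$ with the following property. Given such an instance, with variants allowed and all arrivals known, it is NP-hard to distinguish whether some placement has value $1$ or every placement has value at most $\gamma+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Take a Label Cover instance with soundness $\delta$, and an integer $m\ge Q$. Both constants are fixed at the end.

\emph{Construction.} The services are the pairs $(u,\ell)\in\mathcal U\times\mathbb Z_L$, and $Z=|\mathcal U|$. The servers are the pairs $(i,h)\in[m]\times\mathbb Z_L$. We call $i$ the \emph{group} of the server.

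There is one slot for each $v\in\mathcal V$ and each array $(u_{i,b})_{i\in[m],\,b\in[Q]}$ of neighbors of $v$. The number of slots is polynomial. In a uniformly random slot, $v$ is uniform, and the $u_{i,b}$ are independent uniform neighbors of $v$.

In a given slot, call $(b,\ell)$ \emph{active} for group $i$ if $\pi_{u_{i,b}v}(\ell)=b$. This pair stands for the service $(u_{i,b},\ell)$. Distinct active pairs of a group stand for distinct services, because the service determines $b$.

The slot has one request for each sequence $(i_b,\tau_b)_{b\in[Q]}$ in $[m]\times\mathbb Z_L$ whose groups $i_b$ are distinct. For every $b$ and every $\ell$ such that $(b,\ell)$ is active for $i_b$, the request can use service $(u_{i_b,b},\ell)$ at server $(i_b,\ell+\tau_b)$. These servers are distinct, so the request names at most one service at each server.

\emph{YES case.} Let every server cache $\{(u,\ell_u):u\in\mathcal U\}$ for a satisfying labeling. In a slot for $v$, each server of group $i$ gives its whole pass to $(u,\ell_u)$, where $u=u_{i,b_v}$. The pair $(b_v,\ell_u)$ is active for that group. Every request is then served in full through its coordinate $b_v$.

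\emph{NO case.} Fix a placement, and let $A_j$ be the cache of server $j$. We bound its value in four steps.

\emph{Step 1: no label is favored.} For a set $A$ of services, let $A(u)=\{\ell:(u,\ell)\in A\}$. With $u$ a uniform neighbor of $v$, put
\[
\lambda_A(v)=\E_u|A(u)|,\qquad p_{A,b}(v)=\Pr_u\big(b\in\pi_{uv}(A(u))\big).
\]
Then $\sum_bp_{A,b}\le\lambda_A$, and $\E_v\lambda_A=|A|/Z$ by biregularity. We claim that
\begin{equation}
\E_v\max_bp_{A,b}(v)\le\sqrt\delta\,\big(1+|A|/Z\big).
\label{eq:sound}
\end{equation}
Label each $v$ by a maximizing $b_v$. Label each $u$ uniformly from $A(u)$, or arbitrarily if this set is empty. The left side of \eqref{eq:sound} is the fraction of edges with $b_v\in\pi_{uv}(A(u))$. Those with $|A(u)|\le1/\sqrt\delta$ are each satisfied with probability at least $\sqrt\delta$, so they form a fraction at most $\sqrt\delta$. By Markov's inequality, the others form a fraction at most $\sqrt\delta|A|/Z$. This proves \eqref{eq:sound}.

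We apply this bound to the caches and to the sets
\[
A'_{i,\tau}:=\{(u,\ell):(u,\ell)\in A_{(i,\ell+\tau)}\}.
\]
Each service occurs equally often in the two families. With $\avg$ denoting a uniform average, define
\begin{align*}
\bar\lambda(v)&:=\avg_j\lambda_{A_j}(v)=\avg_{i,\tau}\lambda_{A'_{i,\tau}}(v),\\
\bar p_b(v)&:=\avg_{i,\tau}p_{A'_{i,\tau},b}(v),\\
\epsilon_1(v)&:=\avg_j\min\Big\{1,\sum_bp_{A_j,b}(v)^2\Big\},\\
\epsilon_2(v)&:=\min\Big\{1,\sum_b\bar p_b(v)^2\Big\}.
\end{align*}
The storage limit gives $\E_v\bar\lambda\le1$. For any nonnegative numbers $p_b$,
\[
\min\Big\{1,\sum_bp_b^2\Big\}\le\Big(\sum_bp_b\Big)^{1/2}\big(\max_bp_b\big)^{1/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:sound} now yield
\begin{equation}
\E_v\epsilon_1\le\sqrt2\,\delta^{1/4},\qquad\E_v\epsilon_2\le\sqrt2\,\delta^{1/4}.
\label{eq:errors}
\end{equation}

\emph{Step 2: the server side.} Let $K_{j,b}$ be the number of $\ell$ such that $(b,\ell)$ is active for the group of $j$ and its service is cached at $j$. Let $K_j=\sum_bK_{j,b}$. Given $v$, the variables $K_{j,1},\dots,K_{j,Q}$ are independent. They satisfy $\Pr(K_{j,b}>0\mid v)=p_{A_j,b}(v)$ and $\E[K_j\mid v]=\lambda_{A_j}(v)$.

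Every $\phi\in\mathcal C$ has $\phi(k)\le k\phi(1)$ at the nonnegative integers. Lemma~\ref{lem:compare} therefore applies with $\epsilon=0$ and with $\nu$ a mass $\lambda_{A_j}(v)$ at the point $1$. Take $\chi=\tilde\phi$ and average over $j$. Since $\E\tilde\phi(\Poi(\lambda))$ is concave in $\lambda$, equation \eqref{eq:nu} gives
\[
\avg_j\E[\tilde\phi(K_j)\mid v]\le\int\phi\,d\nu_{\bar\lambda(v)}+\epsilon_1(v).
\]

Let $\zeta$ be the $\ell_1$ distance between the empirical distribution of the $K_j$ in the slot and its expectation given $v$. This distribution has at most $QL+1$ entries. Given $v$, each entry is an average of $m$ independent $[0,1]$-valued variables, one per group. Hence $\E\zeta\le(QL+1)/\sqrt m$. In every slot, all $\phi\in\mathcal C$ satisfy
\begin{equation}
\avg_j\tilde\phi(K_j)\le\int\phi\,d\nu_{\bar\lambda(v)}+\epsilon_1(v)+\zeta.
\label{eq:server}
\end{equation}

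\emph{Step 3: the request side.} Fix a slot and an optimal routing. Let $s_j(b,\ell)$ be the share that server $j$ gives to the service of the active pair $(b,\ell)$, and let it be zero for inactive pairs. Draw the pairs $(i_b,\tau_b)$ independently and uniformly, and put
\[
Y_b:=\sum_\ell s_{(i_b,\ell+\tau_b)}(b,\ell).
\]
Conditioned on the groups being distinct, this draw is a uniform request. By \eqref{eq:unit} and \eqref{eq:rate}, at most $\min\{1,\sum_bY_b\}$ of it is served. The groups fail to be distinct with probability at most $Q^2/m$. Thus
\begin{equation}
\frac{F_t(X)}W\le\E\min\Big\{1,\sum_bY_b\Big\}+\frac{Q^2}m.
\label{eq:served}
\end{equation}

The $Y_b$ are independent, and for fixed $b$ and $\ell$ the server $(i_b,\ell+\tau_b)$ is uniform. At most $K_j$ of the shares $s_j(b,\ell)$ are positive, and they sum to at most one. Subadditivity and \eqref{eq:persp} give, for all $\phi\in\mathcal C$,
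\[
\sum_b\E\phi(Y_b)\le\avg_j\sum_{b,\ell}\phi\big(s_j(b,\ell)\big)\le\avg_j\tilde\phi(K_j).
\]

Let $\hat p_b$ be the fraction of pairs $(i,\tau)$ with $b\in\pi_{u_{i,b}v}(A'_{i,\tau}(u_{i,b}))$. A positive share requires a cached service, so $\Pr(Y_b>0)\le\hat p_b$. By \eqref{eq:server} and Lemma~\ref{lem:compare},
\begin{multline}
\E\min\Big\{1,\sum_bY_b\Big\}\le\Gamma(\bar\lambda(v))+\epsilon_1(v)+\zeta\\
+\min\Big\{1,\sum_b\hat p_b^2\Big\}.
\label{eq:request}
\end{multline}

\emph{Step 4: averaging over slots.} Given $v$, the variable $\hat p_b$ has mean $\bar p_b(v)$ and variance at most $1/m$. The last term of \eqref{eq:request} therefore has conditional mean at most $\epsilon_2(v)+Q/m$. Lemma~\ref{lem:tangent} and $\E_v\bar\lambda\le1$ give $\E_v\Gamma(\bar\lambda)\le\gamma$. Combining \eqref{eq:errors}, \eqref{eq:served}, and \eqref{eq:request}, the value of the placement is at most
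\[
\gamma+2\sqrt2\,\delta^{1/4}+\frac{QL+1}{\sqrt m}+\frac{Q+Q^2}{m}.
\]
Choose $\delta$ small, which fixes $L$ and $Q$. Then choose $m$ large enough that this is at most $\gamma+\varepsilon$.
\end{IEEEproof}

The same limit applies online. Say that an online algorithm \emph{attains} ratio $\alpha$ if it runs in time polynomial in the instance parameters and $T$, and its $\alpha$-regret is at most $T^{1-c}$ times a polynomial in those parameters, for some constant $c>0$.

\begin{corollary}
\label{cor:online}
In the model of Section~\ref{sec:model}, with batching and variants allowed, NCR attains ratio $\gamma$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized online algorithm attains a larger constant ratio, even when $\beta=0$.
\end{corollary}
\begin{IEEEproof}
The first claim is Theorem~\ref{thm:main}. Suppose that some algorithm attains $\gamma+3\varepsilon$. Feed it $T'$ independent uniform slots of an instance from Theorem~\ref{thm:hard}. Compute the value of each of its placements $R_t$ on that instance by linear programming, and accept if one exceeds $\gamma+\varepsilon$. This never accepts a NO instance.

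In the YES case the benchmark serves every request. Since $R_t$ is independent of slot $t$, its expected value equals $\E F_t(R_t)/W$. For a large enough polynomial $T'$, the regret bound makes the expected average value at least $\gamma+2\varepsilon$. Values are at most one, so we accept with probability at least $\varepsilon$. Repetition gives an RP algorithm for an NP-hard problem.
\end{IEEEproof}

Finally, we return to the single server of \cite{fan21}. There the loss from overlapping caches disappears, and the familiar constant for submodular objectives \cite{feige,sisalem} takes over.

\begin{corollary}
\label{cor:single}
For $M=1$, Theorem~\ref{thm:main} holds with $1-1/e$ in place of $\gamma$. Unless $\mathrm{NP}=\mathrm{RP}$, no larger constant ratio can be attained, even with $B=1$.
\end{corollary}
\begin{IEEEproof}
With one server, the feasible offers to a request in the proof of Theorem~\ref{thm:round} total at most one, so all of them are accepted. Lemma~\ref{lem:share} with linear utilities then gives $\E F_t(R)\ge\E\Theta\cdot F_t(X)$.

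For the converse, take an instance of maximum coverage with $Z$ sets to be chosen. Create a service for each set. For each element, create a slot with one request for each set that contains it. With $H=B=1$, $c_{1,1}=0$, and $d_{r,1}=1$, a slot saves one if its element is covered and zero otherwise. It is NP-hard to distinguish full coverage from coverage at most $1-1/e+\varepsilon$ \cite{feige}. The argument of Corollary~\ref{cor:online}, applied to the covered fraction, finishes the proof.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We have studied edge networks that cache whole services before the demand is known and route divisible requests afterwards. When batching and variants are allowed, the best ratio attainable in polynomial time is $\gamma=0.4846\ldots$, unless $\mathrm{NP}=\mathrm{RP}$. Unknown arrivals and installation costs add only an $O(\sqrt T)$ loss. For networks without batching, or without variants, our algorithm still attains $\gamma$, but we have not determined the optimal ratio. Our analysis also does not cover services of unequal sizes, or requests that can use several services at the same server.

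\end{document}
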